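# Limits of Two-Sided Bias-Reduced Doubly Robust Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bias-reduced doubly robust estimation fits two working models so that the estimator of a mean is stationary in the parameters of both. Its influence function then needs no correction for nuisance estimation, even when both models are wrong. The data-adaptive version of Vermeulen and Vansteelandt keeps stationarity in one direction only. We establish limits on restoring the other. Our first two results assume continuous covariates and smoothness and analyticity conditions. For a binary outcome, no two separately parameterized probability models, one having at least two parameters, admit a solution of the bias-reduced equations that is continuous over all laws and correct when both models hold. For a real-valued outcome and a logistic missingness model, we allow finitely many nuisance parameters to be shared and fitted in any smooth way. A doubly robust estimator needing no correction at any law then exists if and only if the outcome model lies in a finite-dimensional linear space. For logistic and linear models with hierarchical polynomial terms, the least number of nuisance parameters is twice the number of terms appearing in either model. Finally, two logistic models with the same covariates always have at most one solution within odds ratios $\Gamma_g$ and $\Gamma_Q$ of the truth if and only if $(\Gamma_g-1)(\Gamma_Q-1)\le 1$.

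**Keywords:** bias-reduced estimation, double robustness, first-order ancillarity, missing data, multiple roots, nuisance parameters

## 1 Introduction

A doubly robust estimator combines two working models and is consistent when either is right [1, 2]. When both are wrong, its behavior depends on how they are fitted. Vermeulen and Vansteelandt [3] proposed fitting them so that the estimator is stationary in the parameters of both. Besides targeting bias, this makes the estimator *first-order ancillary*: wherever the fit is regular, standard errors can treat the nuisance parameters as known.

In a sequel [4], they incorporated data-adaptive outcome regressions, at the price of keeping stationarity only in the direction of the missingness model. Two observations in that article raise the question of whether this price can be avoided. One is that the two-sided procedure needs models of equal dimension. The other is that a second fluctuation, intended to supply the other direction, behaved erratically in preliminary simulations and at times failed to converge.

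We show that two-sided bias reduction faces a structural obstruction. Under smoothness and analyticity conditions, with continuous covariates and more than one parameter per model, it can work at every law only if one of the models is linear. For binary outcomes we prove this for separately parameterized models, and deduce that it cannot keep both fitted probabilities in range. For real-valued outcomes and a logistic missingness model, we prove it for all smooth procedures with finitely many nuisance parameters. We also find the exact number of parameters needed for hierarchical polynomial models, and the exact amount of misspecification at which two logistic models can acquire competing solutions.

Sections 2 and 3 give the setting and two examples. Section 4 contains the impossibility results and the parameter count, and Section 5 the threshold for logistic models. A discussion follows in Section 6. The proofs are in the Appendix.

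### 1.1 Overview of related literature

The bias-reduced equations also arose in survey sampling [5]. With a linear outcome model they reduce to convex calibration followed by weighted least squares [3, 6]. Tan [6] noted that they become coupled for nonlinear outcome models. Penalized versions were studied in [7], and sequential fits that achieve orthogonality when one model is correct in [8, 9]. Yang et al. [10] enter the union of the selected covariates into both models. These articles give sufficient constructions. We know of no earlier result showing that linearity, or the parameter count of the union construction, is necessary.

A second line of work seeks valid inference when one flexible nuisance estimator is inconsistent [11–14]. Its lower bounds, like those of [15], concern rates for estimating the true mean. Ours concern the existence of stationary fits, and hold however large the sample. Corrected sandwich variances, which do not require such fits, are discussed in [16]. Multiple roots of estimating equations are reviewed in [17].

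## 2 Doubly robust estimation of a mean with missing outcomes

We observe independent copies of $O=(RY,R,X)$, where $R$ indicates that $Y$ is recorded and $Y\perp\!\!\!\perp R\mid X$. The target is $\psi=E(Y)$. Write $g_0=P(R=1\mid X)$, $w_0=1/g_0$ and $Q_0=E(Y\mid X)$. Given a fitted pair $\eta=(w,Q)$, the doubly robust estimator is the sample mean of
$$\varphi_\eta(O)=Q(X)+Rw(X)\{Y-Q(X)\}.$$

Except in Sections 3.3 and 5, $X$ has a density on $(0,1)^d$. Let $\mu$ and $\nu$ be its sub-densities on $\{R=0\}$ and $\{R=1\}$, put $\rho=\nu Q_0$, and write $\nu(h)=\int \nu h$. Then
$$P\varphi_\eta=\mu(Q)+\nu\{(1-w)Q\}+\rho(w). \tag{1}$$
We identify $P$ with $(\mu,\nu,\rho)$ and use (1) for signed triples too. The law with true nuisance pair $\eta$ and respondent density $\nu$ is
$$P[\eta,\nu]=\big((w-1)\nu,\ \nu,\ Q\nu\big).$$
Since $\psi(P)=\nu(w_0Q_0)$, we have the usual bias formula
$$P\varphi_\eta-\psi(P)=-\nu\{(w-w_0)(Q-Q_0)\}. \tag{2}$$

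We consider two classes of laws. The class $\mathcal P_{\rm real}$ consists of the bounded triples with $\mu$ and $\nu$ bounded away from zero, where $Y$ equals $Q_0(X)$ plus standard normal noise. In $\mathcal P_{\rm bin}$, the outcome is binary and, in addition, $Q_0$ is bounded away from 0 and 1. The bounds may depend on the law.

Since (1) is homogeneous, we drop the requirement of total mass one and let fitted parameters be invariant to scaling. Both classes are then open convex cones in $(L^\infty)^3$. A pair $\eta$ is *proper* if $P[\eta,1]$ belongs to the class under study. Continuity and smoothness always refer to the $L^\infty$ norm.

## 3 Bias-reduced doubly robust estimation

### 3.1 Nuisance procedures and first-order ancillarity

A *procedure with $r$ parameters* consists of two smooth maps. The first, $\theta\mapsto\eta_\theta=(w_\theta,Q_\theta)$, takes an open subset of $\mathbb R^r$ into $(L^\infty)^2$. The second, $P\mapsto\theta(P)$, is the probability limit of the nuisance estimator. Smooth estimating equations with a unique, nonsingular root give such a map. We write $\varphi_\theta=\varphi_{\eta_\theta}$ and $\eta(P)=\eta_{\theta(P)}$.

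The resulting estimator has limit $T(P)=P\varphi_{\theta(P)}$. The procedure is *doubly robust* if $T(P)=\psi(P)$ whenever either working model holds. It is *ancillary at $P$* if
$$\{P\nabla\varphi_{\theta(P)}\}^T\,\theta'(P)=0, \tag{3}$$
where $\nabla$ differentiates in $\theta$. The left side is the contribution of nuisance estimation to the derivative of $T$. It vanishes when the influence function is the uncorrected $\varphi_{\theta(P)}-T(P)$. Equivalently, (3) says that $T'(P)D=D\varphi_{\theta(P)}$ for every direction $D$.

### 3.2 Estimation principle

For a given $\theta$, define the residual densities $e=\rho-Q\nu$ and $f=\mu-(w-1)\nu$. The bias-reduced equations are
$$P\nabla\varphi_\theta=e(\nabla w)+f(\nabla Q)=0. \tag{4}$$
We call their solutions *roots*. Their Jacobian is
$$H(P,\theta)=e(\nabla^2w)+f(\nabla^2Q)-\nu(\nabla w\nabla Q^T+\nabla Q\nabla w^T). \tag{5}$$
In [3], the models $w_\alpha$ and $Q_\gamma$ have separate parameters. With $a=\partial w/\partial\alpha$ and $b=\partial Q/\partial\gamma$, equation (4) then reads $e(a)=0$, $f(b)=0$.

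One pair of models is known to work well [3, 6]. Let $l(X)$ have bounded, linearly independent components, and take
$$w_\alpha=1+\exp(-\alpha^Tl),\qquad Q_\gamma=\gamma^Tl. \tag{6}$$
The equation $f(b)=0$ says that $\alpha$ minimizes $\mu(\alpha^Tl)+\nu\{\exp(-\alpha^Tl)\}$, which is strictly convex and coercive. The equation $e(a)=0$ is then weighted least squares. The root is therefore unique and smooth in $P$, and it recovers the parameter of any correct model. This procedure is doubly robust and ancillary at every law.

With a logistic missingness model and a fixed initial outcome fit, the one-sided procedure of [4] also involves only two convex problems. It estimates $\alpha$ by maximum likelihood and solves $e(a)=0$ by a logistic fluctuation of the outcome fit. It does not solve $f(b)=0$.

### 3.3 Illustration: two logistic working models

Take $g_\alpha=\operatorname{expit}(\alpha^Tl)$ and $Q_\gamma=\operatorname{expit}(\gamma^Tl)$. Writing $o=w-1$ for the odds of missingness, equation (4) becomes
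$$\nu\{o\,(Q_0-Q)\,l\}=0,\qquad \nu\{(o_0-o)\,Q(1-Q)\,l\}=0. \tag{7}$$
Both examples use $l=(1,X)^T$.

**Example 1.** Consider these 500 observations.

| | Missing | $Y=1$ | $Y=0$ |
|---|---|---|---|
| $X=-1$ | 30 | 11 | 9 |
| $X=0$ | 80 | 74 | 246 |
| $X=1$ | 30 | 11 | 9 |

The fits $g=(0.9,0.75,0.5)$ and $Q=(0.1,0.25,0.5)$ are linear on the logit scale. On the scale of counts, the weighted residuals in (7) are $(1,-2,1)$ and $(2.5,-5,2.5)$, so these fits form a root. Their mirror image is a second root. The constant fits $g=0.72$ and $Q=4/15$ form a third. □

These three roots give similar estimates of $\psi$. The next example shows that a root can be far from the truth even when both models are nearly right.

**Example 2.** Give mass $1-2\pi$ to the uniform distribution on $[1/2,1]$, and mass $\pi$ to each of $0$ and $h$. Let $g_0=Q_0=1/2$ except at $h$, where $\operatorname{logit}g_0=\varepsilon$ and $\operatorname{logit}Q_0=-\varepsilon$. Here $\pi,\varepsilon>0$ are fixed but arbitrarily small.

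Use $X/h$ as the covariate. The two atoms alone give the nonsingular root $\alpha=(0,\varepsilon)$, $\gamma=(0,-\varepsilon)$. Near this value, the rest of the population contributes $O\{h^{-2}\exp(-\varepsilon/(4h))\}$ to (7) and to its derivative. The root therefore persists for small $h$. As $h\to0$, it has $o\to0$ and $Q\to0$ on $[1/2,1]$, so $P\varphi_\theta\to1/4+O(\pi)$, whereas $\psi=1/2+O(\pi)$. This root imputes almost every missing outcome as zero. □

## 4 Limits to bias reduction in both directions

### 4.1 Main idea

Fix $\theta$, and call the set $\mathcal F_\theta$ of laws for which it is a root its *fibre*. Fibres are convex because (4) is linear in $P$. We show that a continuous choice of root that selects $\theta$ at one law must select it on the whole fibre, and that $\det H$ then cannot change sign there.

With separate parameters,
$$H=\begin{pmatrix}e(w_{\alpha\alpha})&-\nu(ab^T)\\-\nu(ba^T)&f(Q_{\gamma\gamma})\end{pmatrix},$$
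where double subscripts denote second derivatives. If one model is linear, a diagonal block vanishes and the curvature of the other model does not affect $\det H$. If neither is linear, we concentrate the respondents near a few points while the nonrespondents remain spread out. The product of the two curvatures then dominates $\det H$, and reversing the outcome residuals reverses its sign.

### 4.2 Binary outcomes

Let $w_\alpha$ and $Q_\gamma$ be smooth models indexed by open connected subsets of $\mathbb R^p$ and $\mathbb R^q$.

**Analyticity condition.** At every parameter value, each of $a$ and $b$ is the product of a positive measurable function, bounded away from zero and infinity, and a vector of linearly independent real-analytic functions of $x$.

The measurable factor accommodates bounded offsets supplied by an arbitrary learner.

**Theorem 1.** *Assume the analyticity condition and $\max(p,q)\ge2$. Suppose that a continuous map $P\mapsto\theta(P)$ selects a root at every law in $\mathcal P_{\rm bin}$, and returns the true value $\theta^*$ at some law where both models hold. Then:*

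*(a) $p=q$, and near $\theta^*$ one of the families $\{w_\alpha\}$, $\{Q_\gamma\}$ lies in an affine space of dimension $p$;*

*(b) some parameter value is not proper.*

*The same conclusions hold if some value $\theta^*$ is proper and a procedure based on these models is ancillary at every law and returns the true values whenever both models hold.*

Part (b) excludes any two models satisfying these conditions that keep $g$ and $Q$ away from 0 and 1 at each parameter value, whatever their links. Part (a) shows that two logistic models, each with a nonconstant continuous covariate, cannot be rescued by finite-dimensional enlargements satisfying the analyticity condition. This is so even if the enlargements take values outside the unit interval. The restriction on the dimension is needed, since two intercept-only models cause no difficulty.

*Remark:* Hold the initial fits of [4] fixed and bounded away from 0 and 1. Fluctuate both on the logit scale along an analytic vector $l(X)$ with at least two independent components. Fixed weights bounded away from zero and infinity may multiply $l$, so fluctuation models 1 and 3 of [4] are included. By Theorem 1, every way of solving the two-sided equations that recovers the truth when both models hold is undefined or discontinuous at some law. A linear outcome fluctuation avoids this, by the argument for (6), but may predict outside the outcome range.

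### 4.3 Real-valued outcomes

One might try to escape Theorem 1 by letting the two fitted functions share parameters. For real-valued outcomes this does not help. Call a procedure *analytic* if the components of $\nabla w_\theta$ and $\nabla Q_\theta$ are analytic in $x$.

**Theorem 2.** *Let the missingness model be logistic in at least two bounded, linearly independent analytic functions. Let the outcome model $\gamma\mapsto Q_\gamma$ be an analytic map from an open connected subset of $\mathbb R^q$ into $L^\infty$, with each $Q_\gamma$ analytic in $x$. There is a doubly robust analytic procedure that is ancillary at every law in $\mathcal P_{\rm real}$ if and only if the functions $Q_\gamma$ span a finite-dimensional space.*

The procedure may have any finite number of parameters and is not assumed to solve (4). For example, none exists for the regression model $Q_\gamma(x)=\exp(\gamma_1+\gamma_2x)$.

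### 4.4 The number of nuisance parameters

A set of monomials is *hierarchical* if it contains every divisor of each of its members. Let $L$ and $K$ be the spans of two nonempty hierarchical sets. Let $P^*$ be the law under which $X$ is uniform and $R$ and $Y$ are fair coins, all three being independent.

**Theorem 3.** *Let the missingness model be logistic on $L$, and the outcome model linear or logistic on $K$. Suppose that a procedure is doubly robust near $P^*$ and ancillary at those nearby laws where at least one model holds. Then it has at least $2\dim(K+L)$ parameters.*

*This number suffices for double robustness and ancillarity at all laws near $P^*$. For the linear outcome model, it suffices at every law.*

Equal dimensions are thus not enough. Suppose both models contain an intercept and three common main effects, and each has two further main effects of its own. Together they have 12 parameters, but ancillarity requires 16. The union construction of [10] is optimal in this count.

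## 5 How much misspecification two logistic models tolerate

Let both models be logistic in the same bounded vector $l(X)$, with linearly independent components. The covariate distribution is now arbitrary, and fixed bounded offsets are allowed. For $\Gamma_g,\Gamma_Q>1$, let $\mathcal D$ be the set of $(\alpha,\gamma)$ such that, almost surely,
$$|\operatorname{logit}g_\alpha-\operatorname{logit}g_0|\le\log\Gamma_g,\qquad |\operatorname{logit}Q_\gamma-\operatorname{logit}Q_0|\le\log\Gamma_Q.$$

**Theorem 4.** *If $(\Gamma_g-1)(\Gamma_Q-1)\le1$, then (7) has at most one root in $\mathcal D$, and $H$ is nonsingular throughout $\mathcal D$. If $(\Gamma_g-1)(\Gamma_Q-1)>1$, there is a law with $X\in\{-1,0,1\}$ and $l=(1,X)^T$ for which $\mathcal D$ contains two roots.*

The threshold depends on neither the number of covariates nor the strength of their effects. For equal bounds, it is an odds ratio of two. The theorem does not assert that $\mathcal D$ contains a root. Example 2 shows that roots outside $\mathcal D$ can occur under arbitrarily slight misspecification.

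## 6 Discussion

Within the scope of Theorem 1, a procedure cannot combine fitted probabilities that stay in range, stationarity in both directions, and continuity over all laws. The procedure of [4] gives up one direction, and the pair (6) gives up the range restriction. Two logistic models keep both properties, and Theorem 4 identifies when their well-fitting root is unambiguous.

These results do not rule out doubly robust inference with a corrected sandwich variance [16], or with fits that are ancillary only when one model holds [8, 9]. Also, the discontinuity in Theorem 1 is in the nuisance fit. We do not claim that the limit of the estimator of $\psi$ must jump.

Theorems 1 and 2 need continuous covariates, since saturated models are available when the covariate space is finite. Whether shared parameters can circumvent Theorem 1 for binary outcomes remains open, because our proof of Theorem 2 uses outcome residuals of arbitrary size.

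## Appendix

### A Auxiliary results

A smooth family $w_\alpha$ with linearly independent derivatives $a$ is *flat* at $\alpha$ if every entry of $w_{\alpha\alpha}$ lies in $\operatorname{span}(a)$. Otherwise it is *curved*. This does not depend on the parameterization. We use two elementary facts.

**(F1)** Along a smooth path of flat points, $da/dt=G(t)a$ for a continuous matrix $G$. Hence $\operatorname{span}(a)$ is constant, and the path stays in a translate of it.

**(F2)** If an open piece of a model that is analytic in its parameter lies in a finite-dimensional space, so does the whole connected model. To see this, apply any continuous linear functional annihilating the space, and continue analytically. In particular, no open piece of $\{1+\exp(-\alpha^Tl)\}$ or $\{\operatorname{expit}(\gamma^Tl)\}$ lies in such a space if $l$ has a nonconstant continuous component $z$. Indeed, the derivatives at the origin include nonzero multiples of infinitely many powers of $z$.

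In Lemmas 1 and 3, we assume that $\theta\mapsto\eta_\theta$ has injective derivative. By (1), the linear map $D\mapsto D\nabla\varphi_\theta$ is then onto $\mathbb R^r$. The first lemma adapts the classical argument that the rank of a Hessian persists along the rulings of a developable graph [18].

**Lemma 1.** *Let a procedure be ancillary on a connected open set $\mathcal U$ of laws, with $\theta'(P)$ onto at one of them. Then, throughout $\mathcal U$, $\theta(P)$ is a root and $H\{P,\theta(P)\}$ is nonsingular.*

*Proof.* The set where $\theta'(P)$ is onto is open. On it, (3) implies (4). Differentiating (4) gives
$$H\{P,\theta(P)\}\,\theta'(P)D=-D\nabla\varphi_{\theta(P)}.$$
This identity extends by continuity to the closure of the set in $\mathcal U$. Its right side is onto as a function of $D$, so $H$ is nonsingular and $\theta'(P)$ is onto there. The set is thus closed as well as open, and equals $\mathcal U$. □

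**Lemma 2.** *Let a doubly robust procedure be ancillary at $P=P[(w_0,Q_0),\nu]$, and write $\eta(P)=(w,Q)$. If the missingness model holds, then $w=w_0$, and $\nu\{(Q-Q_0)h\}=0$ for every $h$ tangent to the model for $w_0$. The same holds with the roles of the two models exchanged.*

*Proof.* At fixed $\nu$, perturb $(w_0,Q_0)$ in the direction $(h,k)$. By ancillarity, $T$ has derivative $\nu(Qh+wk)$, while $\psi$ has derivative $\nu(Q_0h+w_0k)$. These agree along paths on which a working model holds. If the missingness model holds, $k$ is arbitrary and $h$ is any tangent direction. The other case is symmetric. □

We next use standard properties of Brouwer degree [19]. The degree is stable under small perturbations of the map and the target point. Nonzero degree implies that the target is attained. An injective continuous map has degree $\pm1$ at the image of an interior point, equal to the sign of its Jacobian determinant there when that exists and is nonzero.

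**Lemma 3.** *Let $\theta(\cdot)$ be a continuous choice of root. Every law $P_0$ has a neighborhood $\mathcal N$, and $\theta(P_0)$ a neighborhood $U$, such that $\theta(P)$ is the only root in $U$ for each $P\in\mathcal N$. Moreover, if $\theta(\cdot)$ takes the value $\theta$ somewhere, it does so throughout $\mathcal F_\theta$, and $\det H(\cdot,\theta)$ does not take both signs there.*

*Proof.* Choose directions $D_1,\dots,D_r$ so that the matrix $M(\theta)$ with columns $D_j\nabla\varphi_\theta$ is invertible near $\theta(P_0)$. For $P$ near $P_0$ and $z$ in a small closed ball about zero, put $\sigma_P(z)=\theta(P+\sum_jz_jD_j)$. Then
$$P\nabla\varphi_{\sigma_P(z)}+M\{\sigma_P(z)\}z=0. \tag{8}$$
Thus $\sigma_P(z)$ determines $z$, and $\sigma_P$ is injective.

As $P\to P_0$, $\sigma_P\to\sigma_{P_0}$ uniformly on the ball. There are therefore neighborhoods $\mathcal N$ and $U$, with $\theta(\mathcal N)\subset U$, such that the degree of $\sigma_P$ has one value $\epsilon\in\{-1,1\}$ for all $P\in\mathcal N$ and all targets in $U$. Any root of $P$ in $U$ is of the form $\sigma_P(z)$, and (8) forces $z=0$. This proves local uniqueness.

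If $H=H\{P,\theta(P)\}$ is nonsingular, the implicit function theorem gives $\sigma_P'(0)=-H^{-1}M$. Its determinant has sign $\epsilon$. We may take $\det M$ to have constant sign on $U$, so $\det H$ does not take both signs on $\mathcal N$.

The laws in $\mathcal F_\theta$ at which $\theta$ is selected form a closed set by continuity and an open set by local uniqueness. If this set is nonempty, it is the whole convex fibre. Finally, $\det H(\cdot,\theta)$ is a polynomial on each segment in the fibre. If it took both signs, it would take both in every neighborhood of some law, which we have excluded. □

**Lemma 4.** *Let $(\alpha,\gamma)\mapsto(w,Q)$ be smooth, with $\alpha,\gamma\in\mathbb R^m$ and $m\ge2$. At a proper value $\theta$, suppose that the first two derivatives of $w$ in $\gamma$ alone vanish, as do those of $Q$ in $\alpha$ alone. Suppose that $a$ and $b$ are as in the analyticity condition, that $w$ is curved in $\alpha$, and that $Q$ is curved in $\gamma$.*

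*(i) If $w_{\alpha\gamma}=Q_{\alpha\gamma}=0$, then $\det H(\cdot,\theta)$ takes both signs on the fibre in $\mathcal P_{\rm bin}$.*

*(ii) In any case, $H(\cdot,\theta)$ is singular somewhere on the fibre in $\mathcal P_{\rm real}$.*

*Proof.* Use $(\nu,e,f)$ as linear coordinates for the law. The fibre is given by $e(a)=f(b)=0$, and (5) becomes
$$H=\begin{pmatrix}e(w_{\alpha\alpha})&N\\N^T&f(Q_{\gamma\gamma})\end{pmatrix},\qquad N=e(w_{\alpha\gamma})+f(Q_{\alpha\gamma})-\nu(ab^T). \tag{9}$$
There is a bounded function $e_1$ with $e_1(a)=0$ and $e_1(w_{\alpha\alpha})\ne0$: take the residual of a suitable entry of $w_{\alpha\alpha}$ after projection on $\operatorname{span}(a)$. Likewise, choose a bounded $f_0$ with $f_0(b)=0$ and $f_0(Q_{\gamma\gamma})\ne0$.

*Step 1: Choice of $m-1$ points.* Let $\bar a$ be the analytic factor of $a$. For $\mathbf x=(x_1,\dots,x_{m-1})$, define $u=u(\mathbf x)$ by
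$$u^T\bar a(y)=\det\{\bar a(x_1),\dots,\bar a(x_{m-1}),\bar a(y)\}.$$
Define $v(\mathbf x)$ from $\bar b$ in the same way.

For some $x_1$ and $j$, the vectors $\bar a(x_1)$ and $\partial_j\bar a(x_1)$ are independent. Otherwise the direction of $\bar a$ would be locally constant, contradicting analyticity and linear independence. Complete these two vectors to a basis with $\bar a(x_2),\dots,\bar a(x_{m-1})$. Then $u^T\bar a$ has nonzero gradient at $x_1$. By analyticity and symmetry, for almost every $\mathbf x$ it has nonzero gradient at every $x_i$, and so changes sign near each of them.

Fix such a tuple. For any $u'$ close to $u$, the function $u'^T\bar a$ has a zero near each $x_i$. Hence $u'$ is a multiple of $u(\mathbf x')$ for a nearby tuple $\mathbf x'$. The multiples of the vectors $u(\mathbf x)$ thus contain an open set, on which a nonzero quadratic form cannot vanish identically. By analyticity again,
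$$A:=u^Te_1(w_{\alpha\alpha})u\ne0$$
for almost every $\mathbf x$. The same reasoning applies to $v$ and $f_0(Q_{\gamma\gamma})$. Fix a tuple with all these properties whose points are Lebesgue points of $b$ and of all the integrands in (9).

*Step 2: Choice of the nonrespondents.* Since $v^Tb$ changes sign, there is a density $\mu_1$, bounded away from zero and infinity, with $\mu_1(v^Tb)=0$. Therefore $\mu_1(b)=\sum_ic_ib(x_i)$ for some constants $c_i$. Put
$$f_1=f_0+c\Big(\mu_1-\sum_ic_i\delta_{x_i}\Big).$$
Then $f_1(b)=0$. Choose $c$ so large that $f_0+c\mu_1\ge0$, avoiding the at most one value at which $C:=v^Tf_1(Q_{\gamma\gamma})v$ is zero.

*Step 3: Expansion of the determinant.* Consider
$$(\nu,e,f)=\Big(\sum_i\delta_{x_i},0,0\Big)+t\,(1,\lambda e_1,\kappa f_1), \tag{10}$$
where $\kappa\ge0$, and $t>0$ is small given $\lambda$ and $\kappa$. For real outcomes, $\lambda$ is arbitrary. For binary outcomes, restrict $|\lambda|$ to a fixed range in which $Q+\lambda e_1$ stays away from 0 and 1.

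The atoms can be removed. Spreading each uniformly over a small ball changes $H$ and $f(b)$ by arbitrarily little. Adding a uniformly small function to $f$ restores $f(b)=0$, and no correction is needed if $\kappa=0$. Both $\nu$ and $\mu=f+(w-1)\nu$ are then bounded away from zero. Any strict sign of $\det H$ or $\det N$ at (10) is thus attained in the fibre.

The matrix $B_0=\sum_ia(x_i)b(x_i)^T$ has rank $m-1$, with left null vector $u$ and right null vector $v$. At $t=0$, the kernel of the symmetric matrix $H$ is spanned by $(u,0)$ and $(0,v)$. Put
$$d_0=\int(u^Ta)(v^Tb),\qquad d_1=u^Te_1(w_{\alpha\gamma})v,\qquad d_2=u^Tf_1(Q_{\alpha\gamma})v.$$
Expanding on these kernels gives nonzero constants $k_1,k_2$, not depending on $\lambda$ or $\kappa$, such that
$$\det N=k_1t\,(\lambda d_1+\kappa d_2-d_0)+O(t^2), \tag{11}$$
$$\det H=k_2t^2\{\lambda\kappa AC-(\lambda d_1+\kappa d_2-d_0)^2\}+O(t^3). \tag{12}$$

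*Step 4: Conclusion.* In case (i), $d_1=d_2=0$. Fix a small $|\lambda|>0$ and take $\kappa$ large. The two signs of $\lambda$ give opposite signs in (12).

In case (ii), suppose that $H$ is nonsingular on the fibre. On the convex subset where $f=0$, we have $|\det H|=(\det N)^2$, so $\det N$ has constant sign. Taking $\kappa=0$ and $\lambda$ large of either sign in (11) forces $d_1=0$. Now take $\kappa=1$ and $\lambda$ large of either sign in (12). Then $\det H$ takes both signs on the convex fibre, a contradiction. □

### B Proofs of the theorems

**Proof of Theorem 1.** The final assertion reduces to the first. Indeed, $\theta(P[\eta_\theta,1])=\theta$ near $\theta^*$ makes $\theta'$ onto at one law, so Lemma 1 shows that the procedure selects a root everywhere.

*(a)* Let $P[\eta_{\theta^*},\nu^*]$ be the law in the hypothesis. Write $\theta^*=(\alpha^*,\gamma^*)$ and $\eta_{\theta^*}=(w^*,Q^*)$, and evaluate $a$ and $b$ at $\theta^*$.

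If $\nu^*(w_\alpha b)=\nu^*(w_{\alpha'}b)$, then both $(\alpha,\gamma^*)$ and $(\alpha',\gamma^*)$ are roots for $P[(w_\alpha,Q^*),\nu^*]$. By Lemma 3, the map $\alpha\mapsto\nu^*(w_\alpha b)\in\mathbb R^q$ is therefore injective near $\alpha^*$. Invariance of domain gives $p\le q$. The map $\gamma\mapsto\nu^*(aQ_\gamma)$ likewise gives $q\le p$.

Every $\theta$ near $\theta^*$ is a root for $P[\eta_\theta,\nu^*]$, and is selected there by Lemma 3. Lemmas 3 and 4(i) show that the two models cannot both be curved at $\theta$. On a product neighborhood, either every $\alpha$ is a flat point, or some $\alpha$ is curved and then every $\gamma$ is a flat point. Fact (F1) proves (a).

*(b)* Suppose that all parameter values are proper. The set of $\theta$ selected at $P[\eta_\theta,\nu^*]$ is nonempty, open and closed, so it is the whole parameter set. As in (a), one model is flat everywhere. Suppose it is the outcome model. Then $Q_\gamma\in Q^*+\operatorname{span}(b)$ for all $\gamma$, with tangent space always $\operatorname{span}(b)$.

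Choose $\nu$ with $\nu(ab^T)$ nonsingular, by concentrating it near $p$ generic points. For a law $P[(w^*,Q_0),\nu]$, the value $(\alpha^*,\gamma)$ is a root exactly when
$$\nu\{a(Q_0-Q_\gamma)\}=0. \tag{13}$$
Consider the proper $Q_0$ for which the selected root has $\alpha=\alpha^*$. This set contains $Q^*$ by Lemma 3 and is closed by continuity. It is open by the implicit function theorem applied to (13), together with local uniqueness. It therefore contains every proper $Q_0$, and (13) is always solvable.

Step 1 of Lemma 4 provides $h\in\operatorname{span}(b)$ that changes sign and tends to zero at an interior point. Let $t_1$ be the supremum of the $t$ for which $Q^*+th$ is proper, and put $Q^1=Q^*+t_1h$. Then $Q^1$ takes values in $[0,1]$ and is not proper. It is, however, bounded away from 0 and 1 on a small ball. The components of $a$ are independent on that ball, so there is a bounded $k$ supported on it with $\nu(ak)=\nu\{a(Q^1-Q^*)\}$. For small $\varepsilon>0$,
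$$Q_0=(1-\varepsilon)Q^1+\varepsilon Q^*+\varepsilon k$$
is proper and satisfies $\nu(aQ_0)=\nu(aQ^1)$. Since $\nu(ab^T)$ is nonsingular, (13) forces $Q_\gamma=Q^1$, a contradiction.

If the missingness model is the flat one, exchange the roles of $w$ and $Q$, and replace the range $(0,1)$ by $(1,\infty)$. The value $t_1$ is again finite because $h$ changes sign. □

**Proof of Theorem 2.** If the outcome model spans a finite-dimensional space, use (6), with $l$ a basis for the sum of that space and the span of the missingness covariates. For the converse, suppose that a procedure as stated exists and that the outcome model has infinite-dimensional span.

*Step 1: Fitted pairs reproduce themselves.* Put $D(P)=P[\eta(P),1]$. By (2), the map $\eta\mapsto D(P)\varphi_\eta$ is stationary at $\eta(P)$. Since $T'(P)D=D\varphi_{\eta(P)}$ for all $P$ and $D$, it follows that $T''(P)[D(P),D']=0$ for every $D'$. Symmetry of the second derivative and (1) give $\eta'(P)D(P)=0$.

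Hence $\eta$ is constant along the integral curves of the smooth vector field $D(\cdot)$, which are consequently straight lines. If $\eta(P)$ is proper, the ray $P+tD(P)$, $t\ge0$, stays in $\mathcal P_{\rm real}$, and $\eta$ is constant along all of it. Dividing by $t$ and letting $t\to\infty$ gives
$$\eta\big(P[\eta(P),1]\big)=\eta(P). \tag{14}$$

*Step 2: Fitted pairs form a manifold.* Define $\Pi(\eta)=\eta(P[\eta,1])$, and let $\eta^*=(w^*,Q^*)$ be any pair from the two working models. By Lemma 2, $\Pi(\eta^*)=\eta^*$. By (14), $\Pi\circ\Pi=\Pi$ nearby. Its derivative $E$ at $\eta^*$ is thus a projection of finite rank.

We use Cartan's linearization of a retraction [20]. Taking $\eta^*$ as the origin, the map $\Xi=E\Pi+(I-E)(I-\Pi)$ has derivative $I$ and satisfies $\Xi\circ\Pi=E\circ\Xi$. The fixed points of $\Pi$ near $\eta^*$ therefore form a submanifold whose tangent space is the range of $E$.

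Lemma 2 also gives
$$\Pi(w,Q^*)=(\Pi_1(w),Q^*),\qquad \Pi(w^*,Q)=(w^*,\Pi_2(Q)),$$
where $\Pi_1$ and $\Pi_2$ are locally idempotent. Hence $E=E_1\oplus E_2$, with $E_j=\Pi_j'$. The fixed points of $\Pi_1$ and $\Pi_2$ form manifolds $\mathcal M_1$ and $\mathcal M_2$, which locally contain the respective working models.

Let $a$ and $b$ be bases of the ranges of $E_1$ and $E_2$. They are analytic because the procedure is. The map
$$(\alpha,\gamma)\mapsto\Pi(w^*+\alpha^Ta,\ Q^*+\gamma^Tb) \tag{15}$$
is a chart for the fixed points of $\Pi$. It satisfies $w(0,\gamma)=w^*$ and $Q(\alpha,0)=Q^*$, so its derivatives vanish as Lemma 4 requires.

*Step 3: The Jacobian is nonsingular on the fibre.* By (14), the procedure can be expressed in the chart (15) on the open set of laws with $\eta(P)$ near $\eta^*$. Ancillarity is unaffected by this change of coordinates. Let $\mathcal U$ be the component of that set containing $P[\eta^*,1]$. Since $\Pi$ fixes every pair in the chart, Lemma 1 applies on $\mathcal U$.

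Consider the laws in the fibre of the origin that lie in $\mathcal U$ and have $\eta(P)=\eta^*$. They form an open subset of the fibre, because a nonsingular root is locally unique. They form a closed subset by continuity. Hence they make up the whole fibre, and $H$ is nonsingular on it.

Taking $e=f=0$ in (9) shows that $a$ and $b$ have equal length $m$. Moreover $m\ge2$, since $\mathcal M_1$ contains a piece of the missingness model. By Lemma 4(ii), $\mathcal M_1$ and $\mathcal M_2$ are not both curved at $\eta^*$.

*Step 4: A point where both are curved.* Curvature of $\mathcal M_1$ means that the bilinear map $(I-E_1)\Pi_1''[E_1\cdot,E_1\cdot]$ is nonzero. This is an open condition on $\eta^*$. By (F1) and (F2), we can move $w^*$ within the missingness model to a point where $\mathcal M_1$ is curved. By the same facts, an arbitrarily small move of $Q^*$ within the outcome model then makes $\mathcal M_2$ curved, while $\mathcal M_1$ remains so. This contradicts Step 3, which holds at every pair from the working models. □

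**Proof of Theorem 3.** Let $E$ be the derivative of $\eta\mapsto\eta(P[\eta,1/2])$ at $\eta^*=(2,1/2)$. Its rank is at most the number $r$ of parameters. The tangent spaces of the two working models at $\eta^*$ are $L$ and $K$. Differentiating the identities of Lemma 2 gives $E(0,h)=(0,E_2h)$, where
$$E_2h=h\ \text{ for } h\in K,\qquad E_2h-h\perp L\ \text{ for every } h.$$
Orthogonality is with respect to Lebesgue measure.

By hierarchy, $K$ and $L$ are spanned by products of Legendre polynomials. Thus $K+L=K\oplus L'$, with $L'\subset L$ and $L'\perp K$. Suppose $E_2(k+h)=0$ with $k\in K$ and $h\in L'$. Then $k+h\perp L$, so $h=0$, and then $k=E_2k=0$. Hence $E_2$ has rank at least $\dim(K+L)$. Symmetrically, $E(h,0)=(E_1h,0)$, and $E_1$ has rank at least $\dim(K+L)$. Therefore $r\ge2\dim(K+L)$.

For sufficiency, use a basis of $K+L$ in both models. The linear case is (6). In the logistic case, $H$ is nonsingular at $P^*$, so there is a smooth, locally unique root near $P^*$. If one model holds, its true parameter solves one equation in (7) for every value of the other parameter. The remaining equation has a nearby solution by the implicit function theorem. The local root therefore recovers the correct model, and (2) gives double robustness. □

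**Proof of Theorem 4.** Put
$$\omega=oQ(1-Q)\nu,\qquad \delta_1=\frac{Q_0-Q}{Q(1-Q)},\qquad \delta_2=\Big(\frac{o_0}{o}-1\Big)(1-2Q).$$
Equation (5) gives
$$H=\begin{pmatrix}\omega(\delta_1ll^T)&\omega(ll^T)\\ \omega(ll^T)&\omega(\delta_2ll^T)\end{pmatrix}.$$
If $\lambda$ is the odds ratio of $Q_0$ to $Q$, then $\delta_1=(\lambda-1)/\{1+Q(\lambda-1)\}$. On $\mathcal D$ we thus have $|\delta_1|\le\Gamma_Q-1$ and $|\delta_2|<\Gamma_g-1$.

Suppose $(\Gamma_g-1)(\Gamma_Q-1)\le1$, and put $\tau=\{(\Gamma_g-1)/(\Gamma_Q-1)\}^{1/2}$. Then $|\tau\delta_1+\delta_2/\tau|<2$. For a nonzero vector $\Delta=(\Delta_\alpha,\Delta_\gamma)$, write $s=\Delta_\alpha^Tl$ and $t=\Delta_\gamma^Tl$. Throughout $\mathcal D$,
$$(\tau\Delta_\gamma^T,\ \Delta_\alpha^T/\tau)\,H\Delta=\omega\{\tau t^2+s^2/\tau+(\tau\delta_1+\delta_2/\tau)st\}>0.$$
So $H$ is nonsingular. Since $\mathcal D$ is convex, we can integrate this inequality along the segment between two points with difference $\Delta$. They cannot both be roots.

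Now suppose $(\Gamma_g-1)(\Gamma_Q-1)>1$, and choose $c$ with $1/(\Gamma_g-1)<c<\Gamma_Q-1$. For $x\in\{-1,0,1\}$ and small $\xi,h>0$, take the fitted values
$$o(x)=\exp(hx),\qquad Q(x)=\operatorname{expit}(\operatorname{logit}\xi+chx),$$
and put $V=Q(1-Q)$. Give the respondents mass one at each of $\pm1$ and mass $M$ at zero. At both $\pm1$, set the true values to
$$Q_0=\frac{(oQ)(1)-(oQ)(-1)}{o(1)-o(-1)},\qquad o_0=\frac{(oV)(1)-(oV)(-1)}{V(1)-V(-1)}.$$
These choices solve the two slope equations in (7). As $h\to0$,
$$Q_0\to\xi+c\xi(1-\xi),\qquad o_0\to1+\frac1{c(1-2\xi)}.$$
Letting $\xi\to0$ next, the true-to-fitted odds ratios tend to $1+c<\Gamma_Q$ and $1+1/c<\Gamma_g$. Fix $\xi$ and then $h$ small enough that both odds-ratio bounds hold at $\pm1$.

Choose the true values at zero to solve the two intercept equations. They differ from the fitted values by $O(1/M)$. For large $M$, after normalizing the total mass, we obtain a law with a root in $\mathcal D$. The law is symmetric under $x\mapsto-x$ and the root has nonzero slopes, so its mirror image is a second root in $\mathcal D$. □
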